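# How Many Critical Batch Sizes Are There? The Scaling Curves of a Noisy Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A plot of training steps against batch size is usually summarized by one number, the critical batch size. The noisy quadratic model (NQM) studied by Zhang et al. (2019) reproduces such plots for a chosen spectrum. We ask which plots it can produce when the spectrum, noise and initialization are arbitrary, and find that the answer depends on the optimizer. SGD with any fixed preconditioner has a single critical batch size, and we determine the sharp envelope of its curves, up to an exponentially small change in the target. With an exponential moving average, perfect scaling can stop and resume any number of times. Under a moderate learning rate cap, we characterize the possible curves up to absolute constants. With tuned momentum, four dimensions suffice to approximate every curve whose log-log slope lies between $-1$ and $0$. Finally, we show that the law for SGD fails in two-dimensional linear regression, so it tests the NQM's model of gradient noise.

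## 1 Introduction

Let $T(B)$ be the number of steps that a tuned optimizer needs to reach a target loss at batch size $B$. Measurements of $T(B)$ have a familiar shape: it falls like $1/B$, bends, and becomes flat (Shallue et al., 2019). Zhang et al. (2019) obtained this shape in an NQM with eigenvalues $1/i$, and used the model to predict how momentum, preconditioning and averaging move the bend.

Their agreement with experiment raises a question. Does the shape come from the model or from the chosen spectrum? In particular, once larger batches have stopped helping, can they start helping again? A practitioner who ends a batch size sweep at the first plateau assumes that they cannot.

We answer these questions for the optimizers of Zhang et al. Write $T_\infty$ for the fewest steps, and $N_0$ for the fewest examples, needed at any batch size. Our contributions are as follows.

1. For preconditioned SGD, every NQM obeys
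$$\max\{T_\infty,N_0/B\}\le T(B)\le\big(\sqrt{T_\infty}+\sqrt{N_0/B}\big)^2,$$
up to the small corrections in Theorem 1. Both sides are sharp.
2. For tuned momentum, there is no such law. An arbitrarily long plateau can be followed by an arbitrarily long stretch of perfect scaling. A single bend returns, up to logarithmic factors, when the target is slightly relaxed.
3. For an exponential moving average (EMA) with the learning rate capped at a quarter of the stability limit, we determine all possible curves up to absolute constants. They decay with any exponent between $1/3$ and $1$, which may vary with $B$, and then become flat.
4. We give a two-dimensional Gaussian regression problem in which plain SGD has a long plateau followed by perfect scaling.

## 2 Related Work

The closest earlier statement is the hyperbola $T(B)=T_\infty+N_0/B$ of McCandlish et al. (2018), which Kaplan et al. (2020) used for language models. It is derived from the best progress available in one step, and is not a theorem about complete tuned runs. We show that it is the sharp upper envelope for NQMs when the learning rate stays far below the stability limit. Otherwise it can be exceeded by a factor approaching two.

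Ma et al. (2018) and Jain et al. (2018) obtained critical batch sizes from convergence bounds for SGD. H. Zhang et al. (2025) studied how the critical batch size grows with the amount of data. More recently, Morwani et al. (2026) analyzed the tradeoff between compute and serial time for momentum methods. Bordelon and Mori (2026) and Colomban et al. (2026) analyzed schedules and batch sizes under power-law assumptions, and Dang et al. (2026) used an NQM to compare optimizers across batch sizes. We instead constrain the whole curve of each individual problem, with no spectral assumption, and ask which curves occur. We know of no earlier result of this kind.

Inverse questions of this type have been answered for GMRES convergence curves (Greenbaum et al., 1996) and for generalization curves (Chen et al., 2021). Two devices in our constructions are classical. One high-frequency sinusoid can fit arbitrary values at suitable points, as in the standard example of infinite VC dimension (Vapnik, 1995). A quasi-concave function lies within a factor of two of a concave one (Bennett and Sharpley, 1988).

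## 3 Analysis of Scaling Curves in the NQM

### 3.1 Problem Setup

The loss is $\frac12\theta^\top H\theta$, where $H$ has eigenvalues $h_1\ge\dots\ge h_d>0$. A gradient query returns $g=H\theta+\epsilon$. The noise has mean zero and covariance $C/B$, and is independent across steps and of the initialization. We allow any real $B\ge1$.

In the eigenbasis of $H$, put
$$c_i=C_{ii},\qquad \mu_i=\frac{c_i}{2h_i},\qquad r_i=\tfrac12h_i\,\mathbb E\,\theta_i(0)^2,\qquad L_0=\sum_i r_i.$$
An NQM also includes a target risk $0<\varepsilon<L_0$. We consider three optimizers, each with constant hyperparameters:

- **SGD:** $\theta(t+1)=\theta(t)-\alpha g$.
- **Momentum:** $m(t+1)=\beta m(t)+g$ and $\theta(t+1)=\theta(t)-\alpha m(t+1)$, with $m(0)=0$.
- **EMA:** run SGD and output $\tilde\theta$, where $\tilde\theta(t+1)=\gamma\tilde\theta(t)+(1-\gamma)\theta(t+1)$ and $\tilde\theta(0)=\theta(0)$.

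A run is *admissible* if $\beta,\gamma\in[0,1)$ and $0<\alpha h_1\le2\chi(1+\beta)$, where $\beta=0$ for SGD and EMA. The fixed number $\chi\in(0,1]$ is the fraction of the stable range that the tuner may use. Zhang et al. use $\chi=1$.

Let $p_t(h)$ be the noiseless output after $t$ steps in a coordinate of curvature $h$ started at $1$. A constant gradient error $e$ moves the minimizer to $-e/h$, so its effect on the output is $-(1-p_t)e/h$. Taking differences gives the effect of a single error. The expected risk after $T$ steps is therefore
$$\underbrace{\sum_i r_i\,p_T(h_i)^2}_{\text{bias}}+\underbrace{\frac1{BT}\sum_i\mu_iJ_T(h_i)}_{\text{variance}},\qquad J_T=T\sum_{t=1}^T(p_t-p_{t-1})^2.\tag{1}$$
This does not require $C$ to commute with $H$. A fixed preconditioner $P\succ0$ only replaces $(H,C)$ by $(P^{-1/2}HP^{-1/2},P^{-1/2}CP^{-1/2})$, so our upper bounds cover every such preconditioner.

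An admissible run *succeeds* if (1) is at most $\varepsilon$. Let $T(B)$ be the least length of a successful run at batch size $B$. It is finite and nonincreasing. Define
$$T_\infty=\min_BT(B),\qquad N_0=\inf_B B\,T(B),$$
so that $T(B)\ge\max\{T_\infty,N_0/B\}$.

We say that a positive function $\Theta$ has *exponent in* $[e_1,e_2]$ if
$$(B'/B)^{e_1}\le\Theta(B)/\Theta(B')\le(B'/B)^{e_2}\quad\text{whenever }B\le B'.$$
Exponent $1$ is perfect scaling and exponent $0$ is a plateau. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 3.2 Preconditioned SGD Has One Critical Batch Size

Define
$$U(B)=\inf_{0<x<1}\left[\frac{T_\infty}{x}+\frac{N_0}{(1-\chi x)B}\right].$$
For $\chi=1$ this equals $(\sqrt{T_\infty}+\sqrt{N_0/B})^2$. As $\chi\to0$, the formula tends to the hyperbola $T_\infty+N_0/B$. The following theorem is proved in Appendix A.

**Theorem 1.** *Consider SGD on any NQM. For every $\eta>0$, every $B$, and every integer $T\ge(1+\eta)^2U(B)+1$, some admissible run of $T$ steps has risk at most*
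$$\varepsilon+2L_0e^{-2\eta T_\infty}.$$
*For every $\delta>0$ there are two-dimensional NQMs with $T(B)\ge(1-\delta)U(B)$ for all $B$, and others with $T(B)\le(1+\delta)\max\{T_\infty,N_0/B\}$ for all $B$. In both families $T_\infty$ can be arbitrarily large.*

The tolerance in the target is negligible when training takes many steps. For $T_\infty=1000$ and $\eta=0.02$ it is $2e^{-40}L_0$.

Since $U(B)\le4\max\{T_\infty,N_0/B\}$, two numbers determine the curve to within a factor of four, and its only bend is near $N_0/T_\infty$. The theorem also gives a stopping rule for a sweep. Suppose that batch size $B$ needs four times as many examples as some smaller batch size. Then, up to the stated corrections, no batch size is more than four times faster than $B$.

The proof uses the total learning rate $s=\alpha T$. The margin between the target and the bias grows concavely in $s$, while the variance at a fixed number of examples grows at least linearly. Taking $s$ far beyond its smallest feasible value therefore cannot save many examples.

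### 3.3 Momentum Can Produce Every Curve

With momentum the bias oscillates, and this argument fails. Appendix B shows that no restriction on the shape replaces it.

**Theorem 2.** *Fix $\chi\in(0,1]$ and $\delta>0$, and let $\Theta$ on $[1,M]$ have exponent in $[0,1]$. For every sufficiently large $T_0$ there is a four-dimensional NQM on which tuned momentum satisfies*
$$(1-\delta)\,T_0\Theta(B)\le T(B)\le(1+\delta)\,T_0\Theta(B)\qquad(1\le B\le M).$$

In the construction, one coordinate sets the stability limit. Two others have so much initial risk that a successful run must stop just as both cross zero. This leaves finitely many settings of the suitably rescaled hyperparameters. The fourth coordinate assigns a chosen sample cost to some of these settings and rules out the rest.

Such examples are delicate. The next theorem, proved in Appendix C, shows that they must be.

**Theorem 3.** *Consider momentum on any NQM. For every $\ell\ge2$, every $B$, and every integer*
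$$T>\max\{8\ell\,T_\infty,\;128\,\ell^2N_0/B\},$$
*some admissible run of $T$ steps has risk at most $\varepsilon+3L_0e^{-\ell}$.*

Thus an excess by a large factor $K$ over $\max\{T_\infty,N_0/B\}$ can be removed by raising the target by $L_0e^{-\Omega(\sqrt K)}$.

### 3.4 Averaging Allows Many Critical Batch Sizes but No Early Plateau

For EMA we obtain a two-sided characterization, proved in Appendix D.

**Theorem 4.** *Consider EMA with $\chi\le1/4$.*

*(a) For every NQM there is a function $\Theta$ with exponent in $[1/3,1]$ such that $T(B)\asymp\max\{T_\infty,\Theta(B)\}$ for all $B\ge1$.*

*(b) Conversely, for every $\Theta$ on $[1,\infty)$ with exponent in $[1/3,1]$ and every sufficiently large $n$, some NQM has $T(B)\asymp n\max\{1,\Theta(B)\}$ for all $B\ge1$.*

*(c) If $\varepsilon\le L_0/2$, then*
$$T(kB)\lesssim T_\infty+T(B)\sqrt{\frac{1+\log k}{k}}\qquad(k,B\ge1).$$
*Every $\Theta$ with exponent in $[1/2,1]$ can be realized as in (b) with $\varepsilon\le L_0/2$.*

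Perfect scaling can therefore stop and resume any number of times. Between those stretches, larger batches keep helping at a polynomial rate.

The exponents have simple sources. Averaging stops the variance in sharp directions from growing with $s$, so a larger margin now saves examples. This gives $1/2$. A very slow average also shrinks the output toward the initialization, which reduces variance quadratically and progress only linearly. This gives $1/3$. In both constructions, the target lies just below a long, nearly flat part of the noiseless learning curve.

### 3.5 Setting $C=H$ Does Not Restrict the Curves

Zhang et al. take $C=H$. Any example with $C\ne0$ can be put in this form, at the cost of a larger dimension.

Over runs of at most $T(1)$ steps, the ratios $J_T(h_i)/J_T(h_j)$ are bounded. Indeed, the first increment of $p_t$ is proportional to $h$, and every later increment is at most a bounded multiple of the first. Replace each $\mu_i$ by a positive rational number slightly above $\mu_i/(1+\delta)$. The new curve then lies between $T((1+\delta)B)$ and $T(B)$.

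Next multiply all $\mu_i$, all $r_i$ and $\varepsilon$ by a common factor that makes each $2\mu_i$ an integer. Finally, split coordinate $i$ into $2\mu_i$ copies with $c=h_i$, sharing $r_i$ equally. By (1), these two operations leave the curve unchanged.

## 4 A Test on Linear Regression

Theorem 1 involves no fitted spectrum, so a violation of it cannot be repaired by choosing another one. A violation already occurs when the loss is quadratic but the noise depends on the parameters.

**Proposition 5.** *Let $\kappa\ge4$. Consider least squares regression with noiseless labels and fresh inputs from $\mathcal N(0,\mathrm{diag}(1,1/\kappa))$. Let the initial risks of the two coordinates be $1$ and $0$, and let $\varepsilon\in[\frac12\kappa^{-4},\kappa^{-4}]$. Mini-batch SGD with $\alpha$ tuned in $(0,1/2]$ has*
$$T(B)\asymp\begin{cases}\kappa\log\kappa,&1\le B\le\kappa,\\ (\kappa^2/B)\log\kappa,&\kappa\le B\le\kappa^2,\\ \log\kappa,&B\ge\kappa^2.\end{cases}$$

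The proof is in Appendix E. At $B=\kappa$, the envelope in Theorem 1 would be $O(\log\kappa)$, which is too small by a factor of order $\kappa$. The tolerance does not explain the gap, since it is at most $2\kappa^{-8}$ when $\eta=2$.

The cause is that early gradient noise contaminates the flat coordinate, which then takes a long time to recover. Larger batches help substantially only once they prevent this contamination.

## 5 Conclusion

For preconditioned SGD, a single critical batch size is a consequence of the NQM itself, whatever the spectrum. For momentum it holds only up to logarithmic factors and a tolerance in the target. For averaging it can fail by polynomial factors, though a long plateau is still final.

Some questions remain open. Theorem 4 does not cover learning rates near the stability limit, and its part (c) leaves a logarithmic gap. We have not determined the best powers of $\ell$ in Theorem 3, and we have not treated schedules.

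## A Proof of Theorem 1

Throughout the appendices, $a=\alpha h$ and
$$b(s)=\sum_ir_ie^{-2sh_i},$$
which is convex and decreasing. A *reference run* is any successful run. Its quantities carry primes: it uses $N'=B'T'$ examples and has variance $v'$.

Rescaling the $h_i$ and $1/\alpha$ together, with $r_i$ and $\mu_i$ fixed, preserves (1). For SGD and EMA we therefore take $h_1=2\chi$, so that $\alpha\le1$. For momentum we take $h_1=4\chi$, so that $\alpha\le(1+\beta)/2$.

**Estimates for one coordinate.** For SGD, $p_T=(1-a)^T$, and the variance of a coordinate is $\alpha c\,\psi/(4B)$, where
$$\psi=2a\sum_{t<T}(1-a)^{2t}=\frac{1-(1-a)^{2T}}{1-a/2}.$$
For $0\le a\le2$,
$$1-e^{-2aT}\le\psi\le\frac{1+1/(2T)}{1-a/2}\,(1-e^{-2aT}).\tag{2}$$
The lower bound is immediate for $a\le1$, and follows from $\psi\ge2a$ otherwise.

For the upper bound, put $z=2aT$. If $a\le1$, then $e^z(1-a)^{2T}\ge(1-a^2)^{2T}\ge1-z^2/(2T)$. The inequality between the outer terms is trivial if $a>1$. Hence
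$$e^{-z}-(1-a)^{2T}\le \frac{z^2e^{-z}}{2T}\le\frac{1-e^{-z}}{2T},$$
where the last step uses $z^2\le e^z-1$.

With $k=1+\eta$, we also have
$$e^{-2kaT}\le(1-a)^{2T}+e^{-2\eta T}\quad(a\le2),\qquad (1-a)^{2T}\le e^{-2aT}+e^{-2\eta T}\quad(a\le2/k).\tag{3}$$
For the first, either $ka\ge\eta$, or $a<\eta/k$ and then $1-a\ge e^{-ka}$. For the second, either $a\le1$, or $0<a-1\le(1-\eta)/(1+\eta)\le e^{-\eta}$.

**The upper bound.** Choose $x\in(0,1)$ and a reference run close enough to the infima that
$$y_1=\frac{k^2T_\infty}{xT},\qquad y_2=\frac{k^2N'}{(1-\chi x)BT}$$
satisfy $y_1+y_2\le1-1/(2T)$. Then $y_1+(1+\frac1{2T})y_2\le1$.

Put $s_1=kT_\infty$, $s'=k\alpha'T'$ and $\bar\varepsilon=\varepsilon+L_0e^{-2\eta T_\infty}$. Applying (3) to a fastest run and to the reference run gives
$$b(s_1)\le\bar\varepsilon,\qquad b(s')\le\bar\varepsilon-v'.$$
The function $W(s)=\frac14\sum_ic_i(1-e^{-2sh_i})$ is nondecreasing and concave, with $W(0)=0$. By (2),
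$$v'\ge\frac{\alpha'}{B'}W(s'/k)\ge\frac{s'W(s')}{k^2N'}.$$

Take $s=\min\{s',xT/k\}$ and $\alpha=s/T$. We claim that
$$b(s)\le\bar\varepsilon-(1-y_1)\frac s{s'}v'.$$
This is clear if $s=s'$. Otherwise $s_1=y_1s<s<s'$, and it follows from convexity because $(s-s_1)/(s'-s_1)\ge(1-y_1)s/s'$.

By (2), the variance of the new run is at most
$$\Big(1+\frac1{2T}\Big)\frac{sW(s)}{(1-\chi x)BT}\le\Big(1+\frac1{2T}\Big)y_2\frac s{s'}v'\le(1-y_1)\frac s{s'}v'.$$
By (3), its bias is at most $b(s)+L_0e^{-2\eta T_\infty}$. Adding the two proves the bound.

**Sharpness of the upper envelope.** Fix a small $\delta$ and a large $B_*$, and let $n\to\infty$. Take
$$r_1=0,\quad c_1=4nB_*,\qquad h_2=n^{-3},\quad r_2=\frac1{2h_2},\quad c_2=0,\qquad\varepsilon=r_2-n.$$
With $s=\alpha T$, the bias falls by an amount in $[s-h_2s^2,s]$. Success therefore requires
$$T\ge n\left(\frac1\alpha+\frac{B_*\psi}B\right),\tag{4}$$
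where $\psi$ is evaluated at $a=2\chi\alpha$. In particular, $T\ge n$ and $aT\ge2\chi n$.

For large $n$, it follows that $\psi\ge(1-\delta)/(1-\chi\alpha)$ if $a\le2-2\delta$. If $a>2-2\delta$, then $\psi\ge(1-\delta)/\delta$, because $\psi$ increases on $[1,2]$. In both cases $\psi\ge(1-\delta)/(1-\chi x)$ with $x=(1-\delta)\alpha$. Thus
$$T(B)\ge(1-\delta)\inf_{0<x<1}\left[\frac nx+\frac{nB_*}{(1-\chi x)B}\right]\quad\text{for all }B.$$

Conversely, for fixed $\alpha<1$ and $B$, a run of $\lceil n/\alpha+nB_*/((1-\chi\alpha)B)\rceil+1$ steps succeeds when $n$ is large. Taking $\alpha$ near $1$ and $B$ large gives $T_\infty\le(1+\delta)n$. Taking $\alpha=B_*^{-1/2}$ and $B=1$ gives $N_0\le(1+\delta)nB_*$. Hence $T(B)\ge\frac{1-\delta}{1+\delta}U(B)$.

Here the tolerance is at most $n^3e^{-2\eta n}$. Adding it to the target changes (4) only by a factor $1-o(1)$.

**Sharpness of the lower envelope.** Take $r_1=c_1=0$, $h_2=\ell/n$, $r_2=e^{2\ell}$, $c_2=4B_*$ and $\varepsilon=1$. The bias forces $\alpha T\ge(1-h_2)n$, and the variance then forces $B\ge(1-e^{-2\ell})\alpha B_*$. Thus
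$$T_\infty\ge(1-h_2)n,\qquad N_0\ge(1-h_2)(1-e^{-2\ell})nB_*.$$
The choice $\alpha=\min\{1,(1-\delta)B/B_*\}$ and $T=\lceil(1+\delta)n/\alpha\rceil$ has risk at most $e^{-2\delta\ell}+(1-\delta)/(1-h_2/2)$. This is below $1$ if first $\ell$ and then $n$ are large. Rescaling $\delta$ completes the proof. ∎

## B Proof of Theorem 2

We use three classical facts.

- Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940).
- If $\omega_1,\dots,\omega_m$ are linearly independent over $\mathbb Q$, then $\{(\xi\omega_l)_l\bmod2\pi:\xi\ge\xi_0\}$ is dense in the torus for every $\xi_0$ (Kronecker's theorem; Hardy and Wright, 2008, Chapter 23).
- For each $\delta>0$, the number of primes in $[X,(1+\delta)X]$ tends to infinity with $X$ (by the prime number theorem).

Let $\delta$ be small. Choose a grid $1=B_1<\dots<B_m=M$ with consecutive ratios at most $1+\delta$, and put $\Theta_l=\Theta(B_l)$. By monotonicity, it suffices to prove the theorem on this grid with relative error $O(\delta)$. The exponent assumption gives
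$$\max\{\Theta_l,\;B_l\Theta_l/B_i\}\ge\Theta_i\quad\text{for all }i,l.\tag{5}$$

**Step 1: the limiting oscillator.** For momentum,
$$p_{t+1}=(1+\beta-a)p_t-\beta p_{t-1},\qquad p_{-1}=p_0=1,$$
and hence
$$1-p_t=a\sum_{j<t}(1+\beta+\dots+\beta^{t-1-j})\,p_j.\tag{6}$$
Let $y$ solve $y''+2wy'+z^2y=0$ with $y(0)=1$ and $y'(0)=0$. Define
$$Y(z,w)=y(1),\qquad I(z,w)=\int_0^1y'^2,\qquad Y(z,\infty)=1.$$

Suppose that $a\to0$, $aT^2\to z^2$ and $(1-\beta)T/2\to w\in[0,\infty]$. If $z>0$ and $w<\infty$, the recursion for $(p_t,T(p_t-p_{t-1}))$ is the semi-implicit Euler scheme for this equation, with step $1/T\to0$ and convergent coefficients. Thus $p_T\to Y(z,w)$ and $J_T\to I(z,w)>0$.

Induction in (6) also gives
$$|1-p_T|\le\exp\big(aT\min\{T,1/(1-\beta)\}\big)-1.$$
This proves $p_T\to Y(z,w)$ in the remaining cases. Passing to the limit in this bound also shows that $Y$ is continuous at $w=\infty$.

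**Step 2: two coordinates leave finitely many settings.** We claim that there are $A>0$ and $q>1$ such that, with $\Omega=2A\Theta_1$, the set
$$Z=\{(\omega,w)\in[0,\Omega]\times[0,\infty]:Y(\omega,w)=Y(q\omega,w)=0\}$$
is finite and contains *selected* points $(\omega_l,w_l)$, $l\le m$, with these properties:

1. $w_l>0$ and $|\omega_l/(A\Theta_l)-1|\le\delta$.
2. The $\omega_l$ are linearly independent over $\mathbb Q$.
3. No other point of $Z$ has its frequency $\omega$ in their rational span.

For $z\le w$ we have $Y>0$. For $z>w$, with $\nu=\sqrt{z^2-w^2}$,
$$Y(z,w)=e^{-w}\Big(\cos\nu+\frac w\nu\sin\nu\Big).\tag{7}$$
So the zeros are $z=(w^2+\nu_j^2)^{1/2}$ for $j\ge1$, where $\nu_j\in[(j-\frac12)\pi,j\pi)$ is the unique solution of $\nu+\arctan(\nu/w)=j\pi$. Put $\tau=\sqrt{q^2-1}$. Each point of $Z$ has indices $j<k$ with
$$\omega^2=w^2+\nu_j^2,\qquad\tau\omega=\sqrt{\nu_k^2-\nu_j^2}\ge\tfrac\pi2\sqrt{2k-1}.\tag{8}$$

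Choose $A_0$ large enough that there are distinct odd primes $\mathfrak p_l$ with $|\pi\sqrt{\mathfrak p_l}/(A_0\Theta_l)-1|\le\delta/2$. Set $A=A_0/\tau$ and let $\tau\to0$. By (8), the indices of points of $Z$ stay bounded, and $w\to\infty$ uniformly on $Z$.

By the implicit function theorem, $\nu_j$ is analytic in $u=1/w$ near $0$, with $\nu_j=j\pi(1-u+O(u^2))$. Equation (8) becomes
$$\tau=\pi\sqrt{k^2-j^2}\;u\,\big(1-u+O(u^2)\big),$$
which is analytically invertible near $0$. For small $\tau$, each of the finitely many index pairs therefore gives exactly one common zero, so $Z$ is finite. The frequency of this zero is a meromorphic function
$$\omega_{jk}(\tau)=\frac{\pi\sqrt{k^2-j^2}}\tau-1+O(\tau).\tag{9}$$

Select the pairs $(j,k)=(\frac{\mathfrak p_l-1}2,\frac{\mathfrak p_l+1}2)$. Each is the only pair with $k^2-j^2=\mathfrak p_l$. For small $\tau$ their zeros lie in $Z$ and satisfy property 1. The poles in (9) show that the functions $\omega_l(\tau)$ are linearly independent over $\mathbb Q$.

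Suppose that $\omega_{jk}(\tau)\equiv\sum_l e_l\omega_l(\tau)$ with rational $e_l$. Comparing the first two terms of (9) gives
$$\sqrt{k^2-j^2}=\sum_le_l\sqrt{\mathfrak p_l},\qquad\sum_le_l=1.$$
By the independence of square roots, exactly one $e_l$ is nonzero. It equals $1$, so $(j,k)$ is a selected pair.

Thus each of the countably many relations forbidden by properties 2 and 3 holds for only countably many small $\tau$. Any other small $\tau$ proves the claim.

**Step 3: a third coordinate sets the margins.** Put $I_l=I(\omega_l,w_l)$ and $\sigma_l=I_l/(AB_l\Theta_l)$, and fix $\varepsilon>\max_l\sigma_l$. We find $\rho,\xi>0$ such that
$$\big|\varepsilon-\rho Y(\xi\omega_l,w_l)^2-\sigma_l\big|<\delta\sigma_l\quad\text{for all }l,\tag{10}$$
while $\rho Y(\xi\omega,w)^2>\varepsilon$ at all unselected points of $Z$.

Extend $\omega_1,\dots,\omega_m$ to a basis of the rational span of all frequencies in $Z$. Let $e(\omega)$ be the coordinate vector of $\omega$ in this basis. Apply Kronecker's theorem to the basis divided by a common denominator of these vectors. For any real vector $\phi$, it gives a sequence $\xi\to\infty$ along which $\xi\omega\to\langle e(\omega),\phi\rangle\bmod2\pi$ throughout $Z$. By (7), along this sequence
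$$Y(\xi\omega,w)\to e^{-w}\cos\langle e(\omega),\phi\rangle.$$

Start with $\phi_l=\pi/2$ for $l\le m$. By property 3, every unselected $e(\omega)$ has a nonzero entry beyond position $m$. We can therefore choose the remaining entries of $\phi$ so that all unselected cosines are nonzero.

For large $\rho$, move each $\phi_l$ with $l\le m$ by $O(\rho^{-1/2})$ so that $\rho e^{-2w_l}\cos^2\phi_l=\varepsilon-\sigma_l$. The unselected cosines stay bounded away from zero, so their limiting values of $\rho Y^2$ exceed $\varepsilon$ once $\rho$ is large. Fix such a $\rho$, and take $\xi$ far along the corresponding sequence.

**Step 4: the NQM.** On $[0,\Omega]\times[0,\infty]$, define
$$b_\Lambda(\omega,w)=\Lambda Y(\omega,w)^2+\Lambda Y(q\omega,w)^2+\rho Y(\xi\omega,w)^2.$$
As $\Lambda$ grows, the compact sets $\{b_\Lambda\le\varepsilon\}$ decrease to the set of selected points. Fix $\Lambda$ so large that every point with $b_\Lambda\le\varepsilon$ has $w<\infty$ and satisfies, for some $l$,
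$$\omega\ge(1-\delta)\omega_l,\qquad I(\omega,w)\ge(1-\delta)I_l,\qquad\varepsilon-b_\Lambda(\omega,w)\le(1+\delta)\sigma_l.\tag{11}$$

With $n=T_0/A$, take the following four coordinates.

| Curvature | $4\chi$ | $1/n^2$ | $q^2/n^2$ | $\xi^2/n^2$ |
|---|---|---|---|---|
| $r_i$ | $0$ | $\Lambda$ | $\Lambda$ | $\rho$ |
| $\mu_i$ | $0$ | $n$ | $0$ | $0$ |

Suppose that $T/n\to t$, $\sqrt\alpha\,T/n\to\omega$ and $(1-\beta)T/2\to w$ as $n\to\infty$. By Step 1, the bias tends to $b_\Lambda(\omega,w)$. If $\omega>0$ and $w<\infty$, the variance tends to $I(\omega,w)/(Bt)$.

For the upper bound at $B_i$, take
$$t=(1+2\delta)A\Theta_i,\qquad T=\lceil tn\rceil,\qquad\alpha=(n\omega_i/T)^2,\qquad\beta=1-2w_i/T.$$
Since $\omega_i<t$, this run is admissible for large $n$. By (10), its limiting risk is below $\varepsilon-(1-\delta)\sigma_i+\sigma_i/(1+2\delta)<\varepsilon$.

For the lower bound, take shortest successful runs at $B_i$ and pass to any subsequence on which $(t,\omega,w)$ exists. Admissibility and the upper bound give $\omega\le t\le\Omega$, and success gives $b_\Lambda(\omega,w)\le\varepsilon$. So (11) holds for some $l$, and $I(\omega,w)/(B_it)\le(1+\delta)\sigma_l$. Therefore
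$$t\ge(1-O(\delta))\,A\max\{\Theta_l,\;B_l\Theta_l/B_i\}\ge(1-O(\delta))\,A\Theta_i,$$
by (5). ∎

## C Proof of Theorem 3

**Lower bounds for an arbitrary run.** Put $s=\alpha\sum_{t=1}^T\sum_{j<t}\beta^j\le T^2$. If $sh\le1$, induction in (6) gives $1-sh\le p_t\le1$ for $t\le T$. Hence $p_T\ge e^{-2sh}$ when $sh\le1/2$. When $sh>1/2$, we have $e^{-2\ell sh}\le e^{-\ell}$. Together these give
$$b(\ell s)\le\text{bias}+L_0e^{-\ell}.\tag{12}$$

Write $d_t=p_t-p_{t-1}$, so that $d_0=0$. The recursion gives $p_j^2-p_{j+1}p_{j-1}=a\beta^j$ by induction. The left side equals $d_jd_{j+1}-p_j(d_{j+1}-d_j)$. Summing by parts, for $t\le T$,
$$a\sum_{j<t}\beta^j=\sum_{j<t}d_jd_{j+1}+\sum_{j\le t}d_j^2-p_td_t\le\frac{2J_T}T+|p_td_t|.$$
Sum over $t\le T$, using $\sum_t|d_t|\le\sqrt{J_T}$ and $|p_t|\le1+\sqrt{J_T}$. This yields $sh\le3J_T+\sqrt{J_T}$, so
$$\text{variance}\ge\frac{V(s)}{16BT},\qquad V(s)=\sum_i\mu_i\min\{sh_i,(sh_i)^2\}.\tag{13}$$
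Note that $V(s)/s$ is nondecreasing and $V(s)/s^2$ is nonincreasing.

**The new run.** Choose a reference run with $128\ell^2N'\le BT$, and let $s'$ be its value of $s$. From now on put
$$s=\min\{s',2T_\infty^2\},\qquad\bar\varepsilon=\varepsilon+L_0e^{-\ell}.$$
By (12), $b(\ell T_\infty^2)\le\bar\varepsilon$ and $b(\ell s')\le\bar\varepsilon-v'$. Convexity gives
$$b(\ell s)\le\bar\varepsilon-\frac s{2s'}v'.\tag{14}$$
Take $1-\beta=4\ell/T\le1/2$ and $\alpha=8\ell^2s/T^2\le1/4$. This run is admissible, has $a\le1$, and satisfies $aT/(1-\beta)=2\ell sh$.

**Its bias.** Let $\lambda_1,\lambda_2$ be the roots of $\lambda^2-(1+\beta-a)\lambda+\beta$, so that $(1-\lambda_1)(1-\lambda_2)=a$.

If the roots are real, order them so that $\beta\le\lambda_2\le\sqrt\beta\le\lambda_1<1$. Then $1-\lambda_1\ge a/(1-\beta)$. The sequence $-d_{t+1}=a\sum_{j\le t}\lambda_1^j\lambda_2^{t-j}$ is the distribution of a sum of two independent geometric variables, and $p_T$ is the probability that this sum is at least $T$. Thus
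$$0\le p_T\le\lambda_1^{T/2}+\lambda_2^{T/2}\le e^{-\ell sh}+e^{-\ell}.$$
Since also $p_T\le1$, we get $p_T^2\le e^{-2\ell sh}+2e^{-\ell}$.

Otherwise $\lambda_{1,2}=\sqrt\beta e^{\pm i\phi}$ with $0<\phi<\pi/2$, and
$$p_T=\lambda_1^{T+1}+(1-\lambda_1)\sum_{j=0}^T\lambda_1^j\lambda_2^{T-j}.$$
The sum has modulus at most $\beta^{T/2}\min\{T+1,1/\sin\phi\}$, and $|1-\lambda_1|\le1-\beta+\phi$. Hence $|p_T|\le(4\ell+4)e^{-2\ell}$, which gives $p_T^2\le e^{-\ell}$.

The total bias is therefore at most $b(\ell s)+2L_0e^{-\ell}$.

**Its variance.** The steady-state calculation in Zhang et al. (2019, proof of Theorem 1), extended to equal roots by continuity, gives
$$\sum_{t\ge1}d_t^2=\frac{(1+\beta)a}{(1-\beta)(2+2\beta-a)}.$$
Since $a\le1$, this is at most $a/(1-\beta)$, so $J_T\le2\ell sh$.

If $2\ell sh\le1$, then (6) gives $0\le p_t\le1$ for $t\le T$. The recursion $d_{t+1}=\beta d_t-ap_t$ then gives $|d_t|\le a/(1-\beta)$, so $J_T\le(2\ell sh)^2$. By (13), the variance is at most
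$$\frac{V(2\ell s)}{BT}\le\frac{4\ell^2}{BT}\frac s{s'}V(s')\le\frac{64\ell^2N'}{BT}\frac s{s'}v'\le\frac s{2s'}v'.$$
Combining this with the bias bound and (14) proves the theorem. ∎

## D Proof of Theorem 4

### D.1 Estimates for One Run

Here $a\le1/2$. Write $[y]=\min\{y,1\}$, $x=aT$ and $u=(1-\gamma)T$. Let $G_1,G_2$ be independent variables on $\{0,1,\dots\}$ with $\Pr(G_1\ge j)=(1-a)^j$ and $\Pr(G_2\ge j)=\gamma^j$. Unrolling the average gives
$$p_t=\mathbb E\,(1-a)^{(t-G_2)_+}=\Pr(G_1+G_2\ge t).$$
The event $G_1+G_2<T$ requires both variables to be below $T$, and it holds when both are at most $(T-1)/2$. Hence
$$\tfrac19[x][u]\le1-p_T\le[x][u].\tag{15}$$

Next, with $m=\max\{1,\min\{x,u\}\}$,
$$\tfrac1{162}\varphi(x,u)\le J_T\le\varphi(x,u),\qquad\varphi(x,u)=[x]^2[u]^2m.\tag{16}$$
For the upper bound, each $t<T$ has $T\Pr(G_1+G_2=t)\le\min\{x[u],u[x]\}=[x][u]m$, and these probabilities sum to at most $[x][u]$.

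For the lower bound, put $t_0=\lceil T/m\rceil\le\min\{T,2T/m\}$. Cauchy–Schwarz gives $J_T\ge(T/t_0)(1-p_{t_0})^2$. Now apply (15) at time $t_0$, noting that $[x/m]=[x]$ and $[u/m]=[u]$.

Let $D(s)=L_0-b(s)$, which is increasing and concave. Let $\Pi=\sum_ir_i(1-p_T(h_i)^2)$ be the reduction in bias. Then
$$\max\Big\{\tfrac{[u]}{18}D(\alpha T),\;(1-\gamma^{T/2})D(\alpha T/2)\Big\}\le\Pi\le(1-\gamma^{2T})D(2\alpha T)\le2[u]D(2\alpha T).\tag{17}$$
The first lower bound follows from (15). The second follows from Jensen's inequality and $\Pr(G_2>T/2)\le\gamma^{T/2}$.

For the upper bound, put $g=\gamma^T$ and $y=(1-a)^T\ge e^{-2x}$. Then $p_T\ge g+(1-g)y$, which implies $1-p_T^2\le(1-g^2)(1-y^2)$.

### D.2 The Upper Bounds in (a) and (c)

Put $\Delta=L_0-\varepsilon$. A run with variance $v$ succeeds exactly when $\Pi\ge\Delta+v$.

Fix a reference run, $\lambda\in(0,1]$, and an integer $T\ge4(T_\infty+\lambda T')$. We show that some run of length $T$ succeeds whenever
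$$BT\ge K\lambda^{-2}N',\tag{18}$$
where $K$ is an absolute constant.

Write $S=2\alpha'T'$, $g=(\gamma')^{T'}$ and $y=[u']/\lambda$. By (17),
$$\Delta+v'\le(1-g^2)D(S),\qquad1-g^2\le2\lambda y.\tag{19}$$
Define $s_0$ by $D(s_0)=\Delta$. By (17), $s_0\le\min\{2T_\infty,S\}$.

Take $s=(1-\lambda)s_0+\lambda S$ and $\alpha=2s/T\le1$. Then $x\le4x'$ in every coordinate. Concavity and (19) give
$$D(s)\ge\lambda D(S),\qquad D(s)-\Delta\ge\lambda\big(D(S)-\Delta\big)\ge\frac{v'+g^2\Delta}{2y}.$$

*Case $y\le1/36$.* Take $u=36y$. By (17) and (19), $\Pi\ge2y\lambda D(S)\ge\Delta+v'$. Also $\varphi(x,u)\lesssim\lambda^{-2}\varphi(x',u')$. So (16) and (18) give $v\le v'$.

*Case $y>1/36$.* Choose $\gamma$ with $\gamma^{T/2}=g^2/(144y)\le1/4$. By (17),
$$\Pi-\Delta\ge\tfrac34\big(D(s)-\Delta\big)-\frac{g^2\Delta}{144y}\ge\frac{3v'}{8y}.$$
If $\gamma'\ge1/2$, then $u\le T\log(1/\gamma)\le8u'+2\log(144y)$. If $\gamma'<1/2$, then $x\le4x'\le2T'\le4u'$. Either way,
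$$\varphi(x,u)\lesssim\frac{\log(144y)}{[u']^2}\,\varphi(x',u').$$
The run therefore succeeds once
$$BT\ge K_1\lambda^{-2}\,\frac{\log(144y)}y\,N'\tag{20}$$
for an absolute constant $K_1$. Since $\log(144y)/y$ is bounded in this case, (18) suffices.

Now take $\lambda=\min\{1,(B'/B)^{1/3}\}$ in (18). We obtain $T(B)\lesssim T_\infty+\Theta(B)$, where
$$\Theta(B)=\inf_{B'\ge1}T(B')\max\{B'/B,(B'/B)^{1/3}\}.$$
This function is positive, has exponent in $[1/3,1]$, and is at most $T(B)$. That proves (a).

If $\varepsilon\le L_0/2$, then $g^2L_0\le\varepsilon$ gives $[u']\ge1/4$. So $y\in[1/(4\lambda),1/\lambda]$, and (20) only asks that $BT/N'$ exceed a constant times $\lambda^{-1}\log(144/\lambda)$. For $B=kB'$, the choice $\lambda=\sqrt{(1+\log k)/k}$ gives the inequality in (c).

### D.3 The Constructions in (b) and (c)

Let $k=2$ for (b) and $k=1$ for (c). If $\Theta(1)<1$, replace $\Theta$ by $\Theta/\Theta(1)$, which leaves $\Theta_+=\max\{1,\Theta\}$ unchanged. Define $M$ by $\Theta(M)=1$.

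Define $F$ on $[1,\Theta(1)]$ by
$$tF(t)^k=M/\Theta^{-1}(t).$$
Extend it by $F(t)=t$ below $1$ and by a constant above $\Theta(1)$. The exponent assumption says that $F$ is nondecreasing and $F(t)/t$ is nonincreasing.

Put $\Psi(t)=tF(t)^k$. Then $\Psi(t)/t$ is nondecreasing and $\Psi(\Theta_+(B))=\max\{1,M/B\}$. With $t=T/n$, it therefore suffices to show two things:

- Every successful run has $t\gtrsim1$ and $\Psi(t)\gtrsim M/B$.
- Some run succeeds whenever $t\ge1$ and $\Psi(t)\ge KM/B$, for an absolute constant $K$.

The function $\bar F(t)=\inf_{t'>0}(1+t/t')F(t')$ is concave and nondecreasing, and lies between $F$ and $2F$. Interpolate it linearly at $0,1,2,4,\dots,2^J$, where $2^J\ge\Theta(1)$, and continue by a constant. This gives numbers $\rho_j\ge0$ with
$$\sum_{j=0}^J\rho_j[t/2^j]\asymp F(t).$$

Besides the top coordinate, take noiseless coordinates with curvatures $1/(n2^j)$ and initial risks $\rho_j$. From now on $D$ and $\Pi$ refer to these coordinates alone, so $D(s)\asymp F(s/n)$. Set
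$$\Delta=D(n)/36\asymp1,\qquad\varepsilon=\sum_j\rho_j-\Delta.$$
Success means $\Pi\ge\Delta+v+r_1p_T(h_1)^2$. By (17), it requires $T\ge\alpha T\gtrsim n$. In particular, $t\gtrsim1$, and the top coordinate has $x\gtrsim\chi n$.

*Part (b).* Take $r_1=0$ and $\mu_1=nM$. For large $n$, (16) shows that a successful run has $v\gtrsim M[u]^2/(Bt)$. By (17), it also has
$$2[u]D(2T)\ge\Delta+v\ge2\sqrt{\Delta v}.$$
Together these give $\Psi(t)\gtrsim M/B$.

Conversely, for $t\ge1$ take $\alpha=1$ and $u=D(n)/D(T)$. Then $\Pi\ge2\Delta$ and $v\lesssim M/(B\Psi(t))$, so the run succeeds when $K$ is large.

*Part (c).* Choose $\ell\ge1$ with $e^\ell\ge\sum_j\rho_j$ and $4e^{-2\ell}\le\Delta/2$. Take $r_1=e^{2\ell}\ge2\varepsilon$ and $\mu_1=nM/\ell$, with $n$ large compared with $\ell/\chi$.

A successful run has $r_1\gamma^{2T}\le\varepsilon$, so $\gamma^{2T}\le e^{-\ell}$. If $\gamma\ge1/2$, this gives $u\ge\ell/4$. Otherwise $u>T/2\ge\ell$. By (16) and (17), $M/(Bt)\lesssim v\le D(2T)$, so $\Psi(t)\gtrsim M/B$.

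Conversely, for $t\ge1$ take $\alpha=1$ and $u=4\ell$. Then $p_T(h_1)\le e^{-x/2}+e^{-u/2}\le2e^{-2\ell}$, so the top coordinate has bias at most $\Delta/2\le D(T)/72$. Also
$$\Pi\ge \frac{D(T)}{18}\ge\Delta+\frac{D(T)}{36},\qquad v\le\frac{4M}{Bt}\le\frac{4F(t)}K.$$
The last quantity is at most $D(T)/72$ when $K$ is large, so the run succeeds. ∎

## E Proof of Proposition 5

Let $R_i(t)$ be the expected risk of coordinate $i$, let $R=R_1+R_2$, and put $a_1=\alpha$ and $a_2=\alpha/\kappa$. For Gaussian inputs and symmetric $\Sigma$, we have $\mathbb E[xx^\top\Sigma xx^\top]=2H\Sigma H+\mathrm{tr}(H\Sigma)H$. This gives the standard recursion
$$R_i(t+1)=(1-a_i)^2R_i(t)+\frac{a_i^2}B\big(R_i(t)+R(t)\big).$$

**Lower bound.** Consider a successful run and put $s=\alpha T$. Since
$$\kappa^{-4}\ge R_1(T)\ge(1-\alpha)^{2T}\ge e^{-4s},$$
we have $s\ge\log\kappa$ and $T\ge2\log\kappa$. Moreover,
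$$\kappa^{-4}\ge R_2(T)\ge e^{-4s/\kappa}\frac{\alpha^2}{B\kappa^2}\sum_{t<T}(1-\alpha)^{2t}\ge\frac{s\,e^{-4s/\kappa}}{4BT\kappa^2}.$$

Suppose that $T\le\frac12\kappa\log\kappa$. Then $s\in[\log\kappa,\frac14\kappa\log\kappa]$. The function $se^{-4s/\kappa}$ is log-concave and is at least $\frac14\log\kappa$ at both endpoints, hence throughout this interval. So $T\ge\kappa^2\log\kappa/(16B)$. In all cases,
$$T(B)\gtrsim\log\kappa\cdot\min\{\kappa,\max\{1,\kappa^2/B\}\}.$$

**Upper bound.** For $\alpha\le1/4$, the quantity $Q=R_1+\kappa R_2$ satisfies
$$Q(t+1)\le Q(t)-2\alpha R(t)+4\alpha^2R(t)\le Q(t)-\alpha R(t).$$
Since $Q/\kappa\le R\le Q$ and $Q(0)=1$, it follows that $R(t)\le e^{-\alpha t/\kappa}$ and $\sum_tR(t)\le1/\alpha$. Taking $\alpha=1/4$ gives $T(B)\lesssim\kappa\log\kappa$.

Alternatively, take $\alpha=\frac1{16}\min\{1,B/\kappa^2\}$. Then, for all $t$,
$$R_2(t)\le\frac{2\alpha^2}{B\kappa^2}\sum_jR(j)\le\frac{2\alpha}{B\kappa^2}\le\frac\varepsilon4.$$
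Consequently $R_1(t+1)\le(1-\alpha)R_1(t)+\alpha\varepsilon/4$, and so $R(t)\le e^{-\alpha t}+\varepsilon/2$. This gives $T(B)\lesssim\log\kappa\cdot\max\{1,\kappa^2/B\}$. The better of the two choices matches the lower bound. ∎
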